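# The Effective Latencies of Optimally Routed Subnetworks

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the partially optimal routing model of Acemoglu, Johari and Ozdaglar, users see a subnetwork with one entry and one exit only through its effective latency $l_0(X)$, the least average delay at which it can carry $X$ units of flow. We ask which functions arise in this way when link latencies are polynomials with nonnegative coefficients, constants and zero included. For affine latencies the answer is exact. The function $l_0$ must be concave, $Xl_0(X)$ must be convex, differentiable and piecewise quadratic, and certain pairs of breakpoints must have a rational ratio. Every continuous nonnegative function with these properties occurs. The rationality condition comes from Dehn's theorem on dissections of rectangles. For degree $d$, we characterize the continuous functions that are limits of effective latencies. Our main construction also determines the worst-case ratio between the costs of partially optimal routing and purely selfish routing, over networks with any number of such subnetworks. This ratio is $(2+4\sqrt2)/7\approx1.094$ for affine latencies and is asymptotic to $d/(4\ln d)$ for degree $d$.**

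***Index Terms*— Partially optimal routing, effective latency, network synthesis, Wardrop equilibrium, Braess' paradox.**

## I. Introduction

Users of a large network rarely know the internal structure of the domains that their traffic crosses. They observe a delay, and they observe how it responds to load. Acemoglu, Johari and Ozdaglar [1] build their model of *partially optimal routing* (POR) on this view. Each provider minimizes total latency within its own subnetwork, and users choose end-to-end routes selfishly. A subnetwork with a single entry and exit then acts as one link, whose *effective latency* $l_0(X)$ is the minimum average delay at load $X$.

The analysis in [1] identifies two shape properties. The total cost $Xl_0(X)$ is convex, and with affine link latencies $l_0$ is concave. Concavity is the reason that the $4/3$ bound of Roughgarden and Tardos [2] extends to partially optimal routing. It is natural to ask whether further properties of this kind remain to be found. In other words, *which functions are effective latencies?*

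Earlier work goes in the forward direction, from a network to its cost curves. For affine latencies, Cominetti, Dose and Scarsini [3] show that the equilibrium latency is piecewise affine in the demand, relate it to the optimum by a scaling law, and describe the price of anarchy between breakpoints (see also [4], and the recent papers [5], [6]). Klimm and Warode [7] compute such curves, and Englert, Franke and Olbrich [8] bound their growth. To our knowledge, the inverse problem has not been studied for routing. It is classical for piecewise linear circuits [9], [10], but there the designer may use sources of either polarity or amplifiers, which routing networks lack.

Our first result solves the inverse problem for affine latencies. The known properties turn out to be almost sufficient, and the one missing condition is arithmetic. For example, let $r>1$, and consider the function that starts at zero and has slope $1$ on $[0,1]$, slope $0$ on $[1,r]$, and slope $1/r^2$ thereafter. It is the marginal cost of an affine subnetwork, or its equilibrium latency, if and only if $r$ is rational. We derive this obstruction from the invariant behind Dehn's theorem that a rectangle tiled by finitely many squares has commensurable sides [11]. (The connection between such tilings and electrical networks is due to Brooks, Smith, Stone and Tutte [12].) We then show that there is no other obstruction. As a consequence, we also find all possible sets of demands at which selfish routing in an affine subnetwork is optimal.

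Our second result concerns polynomials of degree at most $d$ with nonnegative coefficients. A continuous nonnegative function $l_0$ is a limit of effective latencies exactly when $Xl_0(X)$ is convex and $l_0$ is a concave function of $X^d$. Links with latency $ax^d+b$ suffice for the approximation.

Both results rest on one construction, a generalization of Braess' network [13] with a rational parameter. The same construction answers a question left open in [1]: by how much can partially optimal routing be worse than purely selfish routing? For affine latencies, the results of [1] place the worst ratio between about $1.014$ and $4/3$, and we know of no later improvement. We determine it for every degree, allowing any number of subnetworks with a single entry and exit. For large $d$, it is asymptotically one quarter of the price of anarchy.

Section II gives the model and collects known facts. Section III presents the construction. Sections IV and V treat the inverse problem for affine and for polynomial latencies. Section VI compares partially optimal and selfish routing, and Section VII concludes.

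## II. Preliminaries

### A. Subnetworks

A *subnetwork* consists of a finite directed multigraph, an entry $s_0$, an exit $t_0$, a nonempty set $\mathcal P$ of available $s_0$–$t_0$ paths, and a latency function $l_j$ for each link $j$. For an integer $d\ge1$, it has *degree $d$* if each $l_j$ is a polynomial of degree at most $d$ with nonnegative coefficients. It is *affine* if $d=1$. As in the examples of [1], constant and zero latencies are allowed.

A flow of value $X$ is a vector $(x_P)_{P\in\mathcal P}\ge0$ with sum $X$. Its link loads are $x_j=\sum_{P\ni j}x_P$, and its cost is $\sum_jx_jl_j(x_j)$. The *total cost* $L(X)$ is the minimum cost of a flow of value $X$. The *effective latency* is $l_0(X)=L(X)/X$, extended to $X=0$ by continuity.

A flow is a *Wardrop equilibrium* if it uses only paths of minimum latency. This minimum is the same for all equilibria of value $X$. We call it the *selfish latency* and denote it by $\tilde l_0(X)$. Clearly $\tilde l_0\ge l_0$.

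The following facts are contained in, or immediate from, [1], [3] and [14].

**Lemma 1** Consider a subnetwork of degree $d$.

(a) The function $l_0$ is continuous and nondecreasing, $l_0(\theta X)\ge\theta^dl_0(X)$ for $\theta\in[0,1]$, and $v\mapsto l_0(v^{1/d})$ is concave.

(b) The function $L$ is convex and continuously differentiable. A flow of value $X$ is optimal if and only if it is a Wardrop equilibrium for the link marginal costs $(xl_j(x))'$. In that case every used path has marginal cost $L'(X)$.

(c) If $d=1$, then $L'$ is piecewise affine with finitely many pieces, and $\tilde l_0(X)=L'(X/2)$.

*Proof:* Write $l_j(x)=\sum_ka_{jk}x^k$. Minimizing over flows $\mathbf u$ of value one, we have

$$l_0(X)=\min_{\mathbf u}\ \sum_{k=0}^d\Big(\sum_ja_{jk}u_j^{k+1}\Big)X^k,\tag{1}$$

which gives (a). Part (b) is convex duality; see [3, Propositions 3.1 and 3.3].

For (c), fix a nonempty set of paths that are required to have minimum marginal cost and to carry all the flow. The optimality conditions are then linear. Hence the graph of $L'$ is a finite union of projections of polyhedra. Finally, $\mathbf x$ is an equilibrium for the marginal costs $2a_jx+b_j$ exactly when $2\mathbf x$ is an equilibrium for the latencies $a_jx+b_j$. ■

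We call $L'$ the *marginal cost* of the subnetwork.

### B. Composition

Fix $d$. We call a total cost, or its derivative, *realizable* if it belongs to an acyclic subnetwork in which all $s_0$–$t_0$ paths are available and all latencies have the form $ax^d+b$ with $a,b\ge0$. Our necessary conditions hold for arbitrary subnetworks, while our constructions stay within this smaller class.

If $L$ is realizable, then so is $cL(kX)$ for $c\ge0$ and $k>0$: replace each $l_j(x)$ by $ck\,l_j(kx)$. Connecting subnetworks in series adds their total costs. Connecting them in parallel gives $\min_{y+z=X}\{L_1(y)+L_2(z)\}$. More generally, a link can be replaced by a subnetwork whose effective latency equals the latency of the link, without changing the minimum cost.

### C. Partially Optimal Routing

An *instance of degree $d$* consists of an outer network with finitely many source-destination pairs and fixed demands, in which each link $e$ stands for a separate subnetwork of degree $d$. An ordinary link counts as a subnetwork with one link. Let $l_e$ and $\tilde l_e$ be the effective and selfish latencies of subnetwork $e$.

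Following [1], a POR equilibrium is a Wardrop equilibrium of the outer network with latencies $l_e$. Selfish routing on all links corresponds to a Wardrop equilibrium of the outer network with latencies $\tilde l_e$. We denote the two total costs by $C^{POR}$ and $C^{WE}$. Neither depends on the equilibrium chosen.

## III. A Bridge with a Prescribed Ratio

In Braess' network, a long route crosses two congestible links and each short route crosses one. We need a network in which short routes use an arbitrary rational fraction $\kappa$ of the congestible links used by long routes. The difficulty is that users may combine portions of different routes, and no such combination may be profitable.

Let $\kappa=p/q$, where $0<p<q$ are integers. Take $pq$ disjoint *main links* $e_i=(u_i,v_i)$, for $0\le i<pq$. We join them by additional links, called *connectors*, into two families of paths from $s_0$ to $t_0$:

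- For each $0\le i<p$, a *long path* visits $e_i,e_{i+p},\dots,e_{i+(q-1)p}$.
- For each $0\le i<q$, a *short path* visits $e_i,e_{i+q},\dots,e_{i+(p-1)q}$.

Each of these paths has its own connectors, which we call long or short accordingly. Each main link lies on one long and one short path. The graph is acyclic, and all of its $s_0$–$t_0$ paths are available.

Give each node a pair of labels $\pi=(\pi_1,\pi_2)$:

$$\pi(s_0)=(0,0),\quad\pi(u_i)=(\lfloor i/p\rfloor,\lfloor i/q\rfloor),\quad\pi(v_i)=\pi(u_i)+(1,1),\quad\pi(t_0)=(q,p).$$

Since $p<q$, a long connector leaves $\pi_1$ unchanged and lowers $\pi_2$ by $0$ or $1$. A short connector leaves $\pi_2$ unchanged and raises $\pi_1$ by a nonnegative integer. In both cases, call the size of the change the *weight* $w$ of the connector.

Given continuous, nonnegative, nondecreasing functions $f,m,h$, we assign to main links, long connectors and short connectors the respective latencies

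$$\frac{f(px)}{q},\qquad\frac{w\,m(px)}{q-p},\qquad\frac{w\,h(qx)}{q-p}.\tag{2}$$

We call the result the *$\kappa$-bridge* of $(f,m,h)$. For $y,z\ge0$, define

$$c_1=f(y+\kappa z)+m(y),\qquad c_2=\kappa f(y+\kappa z)+h(z).\tag{3}$$

The pair $(y,z)$ is an *equilibrium split* for $(f,m,h)$ if $y>0$ implies $c_1\le c_2$ and $z>0$ implies $c_2\le c_1$.

**Proposition 1** Let $\kappa\in(0,1)$ be rational.

(a) Let $(y,z)$ be an equilibrium split for $(f,m,h)$. Sending $y/p$ on each long path and $z/q$ on each short path gives a Wardrop equilibrium of the $\kappa$-bridge, with latency $\min\{c_1,c_2\}$.

(b) If $F,M,H$ are realizable total costs, then so is

$$L(X)=\min_{y,z\ge0,\ y+z=X}\ \{F(y+\kappa z)+M(y)+H(z)\}.\tag{4}$$

Moreover, $L'(y+z)=\min\{c_1,c_2\}$ at every nonzero equilibrium split for $(F',M',H')$.

*Proof:* (a) Consider any $s_0$–$t_0$ path, and let $n$ be its number of main links. Summing the changes in $\pi_1$ shows that its short connectors have total weight $q-n$. Summing the changes in $\pi_2$ shows that its long connectors have total weight $n-p$. In particular, $p\le n\le q$.

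Under the stated flow, each main link carries $(y+\kappa z)/p$. The latency of the path is therefore

$$\frac nqf(y+\kappa z)+\frac{n-p}{q-p}m(y)+\frac{q-n}{q-p}h(z)=\frac{n-p}{q-p}\,c_1+\frac{q-n}{q-p}\,c_2.$$

This equals $c_1$ on long paths and $c_2$ on short paths, and it is never below $\min\{c_1,c_2\}$.

(b) Take the bridge of $f=F(X)/X$, $m=M(X)/X$ and $h=H(X)/X$. Its link marginal costs are the latencies of the bridge of $(F',M',H')$. By convexity, the minimizers in (4) are exactly the equilibrium splits for $(F',M',H')$ with sum $X$, and $\min\{c_1,c_2\}$ is the multiplier of the constraint $y+z=X$.

By (a), the corresponding flow is an equilibrium for the link marginal costs, so it is optimal. Its cost is $F(y+\kappa z)+M(y)+H(z)$. Replacing each link by a rescaled realization of $F$, $M$ or $H$ now realizes $L$. The multiplier is a subgradient of the differentiable function $L$, so it equals $L'(X)$ for $X>0$. ■

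## IV. Affine Subnetworks

In this section $d=1$. Series and parallel connections of affine links produce only concave marginal costs. The bridge produces others.

**Example 1** Let $r>1$ be rational. In Proposition 1(b), take $\kappa=1/r$, $F'(u)=u$, $M'=0$ and $H'=1-\kappa$. Equilibrium splits are given by $(X,0)$ for $X\le1$, by the segment from $(1,0)$ to $(0,r)$, and by $(0,X)$ for $X\ge r$. The marginal cost is

$$g_r(X)=\begin{cases}X,&0\le X\le1;\\1,&1\le X\le r;\\1+(X-r)/r^2,&X\ge r.\end{cases}$$

The case $r=2$ is Braess' network. Since link coefficients may be arbitrary nonnegative reals, one might expect some other network to produce $g_r$ for irrational $r$. The next theorem shows that none does.

**Theorem 1** Let $l_0:[0,\infty)\to[0,\infty)$ be continuous, and let $L(X)=Xl_0(X)$. Then $l_0$ is the effective latency of an affine subnetwork if and only if the following conditions hold.

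(i) $L$ is convex, continuously differentiable, and piecewise quadratic with finitely many pieces.

(ii) $l_0$ is concave.

(iii) Suppose that $0<X_1<X_2$, that $L$ is affine on $[X_1,X_2]$, and that $l_0$ is affine and nonconstant both on an interval ending at $X_1$ and on an interval beginning at $X_2$. Then $X_2/X_1$ is rational.

The subnetwork can be chosen acyclic, with all paths available.

Before the proof, we restate the conditions in terms of $g=L'$. Let $g:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and piecewise affine, with finitely many *pieces* (maximal intervals on which it is affine). For $X>0$, define

$$Q(X)=\frac2{X^2}\int_0^Xu\,g'(u)\,du.$$

Thus $Q(X)$ is a weighted average of the slopes of $g$ before $X$.

**Definition 1** Such a function $g$ is *admissible* if $g'(X)\le Q(X)$ at every $X>0$ where $g'$ exists.

Integration by parts gives $l_0'=Q/2$, and differentiation gives $Q'=2(g'-Q)/X$. Hence (i) and (ii) together say that $g$ is admissible.

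Let $g$ be admissible and nonconstant. On a piece with slope $\sigma$, the quantity $X^2(Q(X)-\sigma)$ is a nonnegative constant. Each piece is therefore of one of three types:

- *flat*, if $\sigma=0$;
- *tight*, if $0<\sigma=Q$ throughout the piece;
- *slack*, if $0<\sigma<Q$ throughout the piece.

The first piece is tight, since otherwise $Q$ would vanish identically. We call a bounded flat piece $[X_1,X_2]$ *rational* or *irrational* according to the ratio $X_2/X_1$. The tight pieces are the maximal intervals on which $l_0$ is affine. Condition (iii) thus says that *every irrational flat piece has a slack neighbor*.

*Proof of Theorem 1:* Conditions (i) and (ii) are necessary by Lemma 1. The rest of the proof consists of three lemmas. The first establishes the necessity of (iii) by adapting the familiar proof of Dehn's theorem through additive functions.

**Lemma 2** The effective latency of every affine subnetwork satisfies (iii).

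*Proof of Lemma:* Write $l_j(x)=a_jx+b_j$. Suppose that $l_0(X)=AX+B$ on a nondegenerate closed interval $I$, with $A>0$. Let $\mathbf u$ attain the minimum in (1) at an interior point of $I$. The affine function of $X$ associated with $\mathbf u$ lies above $l_0$ and touches it at that point, so the two agree on $I$. Hence $X\mathbf u$ is optimal for every $X\in I$.

By Lemma 1(b), each path $P$ used by $\mathbf u$ satisfies

$$\sum_{j\in P}(2a_ju_jX+b_j)=2AX+B\qquad\text{for all }X\in I.$$

It follows that $\sum_{j\in P}a_ju_j=A$.

Apply this to the two intervals in (iii). For $i=1,2$, we obtain an optimal flow $\mathbf x^i$ of value $X_i$ and a number $V_i>0$ such that

$$\sum_{j\in P}a_jx_j^i=V_i\qquad\text{whenever }x_P^i>0.\tag{5}$$

The average of the two flows has cost

$$\tfrac12\big(L(X_1)+L(X_2)\big)-\tfrac14\sum_ja_j(x_j^1-x_j^2)^2.$$

Since $L$ is affine on $[X_1,X_2]$, the first term is the minimum cost at value $(X_1+X_2)/2$. Hence $x_j^1=x_j^2$ whenever $a_j>0$.

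Suppose that $X_2/X_1$ is irrational. On the rational vector space spanned by all the path flows $x_P^i$, there is then a $\mathbb Q$-linear real function $\varphi$ with $\varphi(X_1)=1$ and $\varphi(X_2)=0$. By additivity and (5),

$$\sum_j\varphi(x_j^i)\,a_jx_j^i=\sum_P\varphi(x_P^i)\sum_{j\in P}a_jx_j^i=\varphi(X_i)V_i.$$

The left side is the same for $i=1$ and $i=2$. This gives $V_1=0$, a contradiction. ■

The second lemma builds a subnetwork one piece at a time.

**Lemma 3** Every admissible function with no irrational flat piece is a realizable marginal cost.

*Proof of Lemma:* We use induction on the number of pieces of $g$. One piece is realized by a single link. Otherwise, by placing a constant link in series and rescaling, we may assume that $g(0)=0$ and that the first piece is $[0,1]$, with slope $1$. The second piece then has a slope $\tau\in[0,1)$.

If the second piece is unbounded, then $g(X)=\tau X+(1-\tau)\min\{X,1\}$. This is realized by one link in series with two parallel links. Assume therefore that the second piece is $[1,r]$, and set

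$$S=\frac{g(r)}r=\frac{1+\tau(r-1)}r,\qquad T=Q(r)=\frac{1+\tau(r^2-1)}{r^2},\qquad B=1-S.$$

Direct calculation gives

$$B=r(S-T)=\frac{(1-\tau)(r-1)}r>0,\qquad T-S^2=\frac{\tau(1-\tau)(r-1)^2}{r^2}.$$

We can therefore choose a rational $\kappa$ with

$$1/r\le S\le\kappa\le T/S<1.\tag{6}$$

Indeed, if $\tau>0$, then the interval $[S,T/S]$ has positive length. If $\tau=0$, it consists of the point $1/r$, which is rational by hypothesis.

Define $\gamma(X)=X$ for $X\le r$, and $\gamma(X)=(g(X)-B)/T$ for $X\ge r$. The two formulas agree at $r$. The function $B+T\gamma$ is obtained from $g$ by replacing the first two pieces with one segment of slope $Q(r)$. This replacement does not change $Q$ on $[r,\infty)$. Hence $\gamma$ is admissible, has fewer pieces than $g$, and has no irrational flat piece. By induction, it is realizable.

By (6), the following marginal costs are then realizable as well:

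$$F'(u)=S\gamma(u/\kappa),\qquad M'(y)=(1-S/\kappa)\,y,\qquad H'(z)=B+(T-\kappa S)\gamma(z).$$

We claim that Proposition 1(b) produces $g$ from them.

On the triangle $y+z/r\le1$, we have $z\le y/\kappa+z\le r$ by (6), so $\gamma$ acts as the identity. Equation (3) becomes

$$c_1=y+Sz,\qquad c_2=Sy+Tz+B,\qquad c_1-c_2=B\,(y+z/r-1).$$

For $X\le1$, the pair $(X,0)$ is thus an equilibrium split, with marginal cost $X$. For $1\le X\le r$, the point with sum $X$ on the segment from $(1,0)$ to $(0,r)$ is an equilibrium split. Along this segment, the marginal cost changes affinely from $1$ to $Sr=g(r)$.

Finally, let $X\ge r$. At $(0,X)$ we have $c_1=S\gamma(X)$ and $c_2=B+T\gamma(X)=g(X)$. Since $c_1-c_2=(S-T)(\gamma(X)-r)\ge0$, this is an equilibrium split, with marginal cost $g(X)$. ■

The last lemma handles an irrational flat piece by combining two rational ones in parallel.

**Lemma 4** Every admissible function in which each irrational flat piece has a slack neighbor is a realizable marginal cost.

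*Proof of Lemma:* We use induction on the number of irrational flat pieces of $g$. The base case is Lemma 3.

Let $\xi$ be the inverse of $g$, so that bounded flat pieces of $g$ correspond to jumps of $\xi$. Let $\Psi(v)=\int_{g(0)}^v\xi$. A change of variables gives $X^2Q(X)=2\Psi(g(X))$. On pieces that are not flat, admissibility therefore reads

$$2\Psi\xi'-\xi^2\ge0.\tag{7}$$

The left side is zero on a tight piece and is a positive constant on a slack piece.

Choose an irrational flat piece, and let $v_0$ be the value of $g$ on it. Let $J$ be a compact interval with one endpoint at $v_0$ and the other in the interior of the range of $g$ on a slack neighbor. Choose a continuous piecewise affine function $\eta$ on $J$ that equals $1$ at $v_0$, vanishes at the other endpoint, and has integral zero. Set $\eta=0$ outside $J$, and let $\xi_\epsilon=\xi+\epsilon\eta$.

For small $|\epsilon|$, the function $\xi_\epsilon$ has positive slopes on $J$ and still jumps upward at $v_0$. It is thus the inverse of a continuous, nondecreasing, piecewise affine function $g_\epsilon$. On $J$, inequality (7) remains strict. Outside $J$, neither $\xi$ nor $\Psi$ changes, because $\eta$ has integral zero.

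Hence $g_\epsilon$ is admissible. One endpoint of the chosen flat piece has moved by $\epsilon$. All other flat pieces, and the types of their neighbors, are unchanged.

Choose small $\epsilon_1<0<\epsilon_2$ that make the chosen piece rational. By induction, $g_{\epsilon_1}$ and $g_{\epsilon_2}$ are realizable. Choose $\theta\in(0,1)$ with $\theta\epsilon_1+(1-\theta)\epsilon_2=0$. For every $v$ in the range of $g$, we then have the equality of sets

$$g^{-1}(v)=\theta\,g_{\epsilon_1}^{-1}(v)+(1-\theta)\,g_{\epsilon_2}^{-1}(v).$$

Connect in parallel two subnetworks with marginal costs $g_{\epsilon_1}(X/\theta)$ and $g_{\epsilon_2}(X/(1-\theta))$. Every demand $X$ can be divided so that both have marginal cost $g(X)$. This division is optimal, so the combined subnetwork has marginal cost $g$. ■

Lemma 4 shows that (i)–(iii) are sufficient, which completes the proof of Theorem 1. ■

Since $\tilde l_0(X)=L'(X/2)$, and the conditions on $g$ are invariant under rescaling of $X$, the theorem also describes selfish routing.

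**Corollary 1** A function is the selfish latency of an affine subnetwork if and only if it is admissible and each of its irrational flat pieces has a slack neighbor.

In particular, every strictly increasing admissible function occurs. We can also describe the demands at which traffic engineering brings no gain.

**Corollary 2** The sets $\{X\ge0:\tilde l_0(X)=l_0(X)\}$ of affine subnetworks are exactly the sets

$$[0,Z_0]\cup[Y_1,Z_1]\cup\dots\cup[Y_n,Z_n]$$

with $n\ge0$, $Z_0>0$ and $2Z_{i-1}<Y_i\le Z_i$, where the last interval may be unbounded.

*Proof:* We have $\tilde l_0(X)=l_0(X/2)+(X/2)\,l_0'(X/2)$. This is the value at $X$ of the tangent to $l_0$ at $X/2$. By concavity, it equals $l_0(X)$ exactly when $l_0$ is affine on $[X/2,X]$. The maximal intervals on which $l_0$ is affine are finite in number, and the first begins at zero. They are disjoint because $l_0$ is differentiable. This gives the stated form.

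Conversely, build $g$ from left to right, starting with $g(X)=X$ on $[0,Z_0]$. Use slope $Q(Z_{i-1})/2$ on $[Z_{i-1},Y_i/2]$ and slope $Q(Y_i/2)$ on $[Y_i/2,Z_i]$. If $Z_n$ is finite, use slope $Q(Z_n)/2$ after it. The pieces are alternately tight and slack, so Theorem 1 applies and yields the required set. ■

## V. Polynomial Subnetworks

For higher degrees we describe the limits of effective latencies. No arithmetic condition remains in this description.

**Theorem 2** Let $d\ge1$, and let $l_0:[0,\infty)\to[0,\infty)$ be continuous. The following are equivalent.

(a) $l_0$ is a pointwise limit of effective latencies of subnetworks of degree $d$.

(b) $Xl_0(X)$ is convex in $X$, and $l_0(v^{1/d})$ is concave in $v$.

(c) $l_0$ is a limit, uniformly on bounded intervals, of effective latencies of acyclic subnetworks with all paths available and all latencies of the form $ax^d+b$, where $a,b\ge0$.

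*Proof:* Clearly (c) implies (a), and (a) implies (b) by Lemma 1. To show that (b) implies (c), we first realize a family of costs in which several routes draw on one congestible resource at different rates. We then approximate $l_0$ using this family.

**Lemma 5** Let $k_1>\dots>k_n>0$ be rational. Let $b$ be finite, nonnegative, nonincreasing and convex on $[k_n,k_1]$, and write $b_i=b(k_i)$. Then the following total cost is realizable:

$$L_n(X)=\min\Big\{\Big(\sum_ik_iy_i\Big)^{d+1}+\sum_ib_iy_i\ :\ \mathbf y\ge0,\ \sum_iy_i=X\Big\}.\tag{8}$$

*Proof of Lemma:* For $n=1$, one link suffices. For $n>1$, let $\hat L$ be the cost (8) for the points $k_2,\dots,k_n$ and the function $b-b_2$. It is realizable by induction. Apply Proposition 1(b) with

$$\kappa=k_2/k_1,\qquad F(u)=\hat L(u/\kappa),\qquad M(y)=b_1y,\qquad H(z)=b_2z.$$

The resulting cost is the minimum of

$$\Big(\sum_{i\ge2}k_iw_i\Big)^{d+1}+\sum_{i\ge2}(b_i-b_2)w_i+b_1y+b_2z$$

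over $y,z,w_2,\dots,w_n\ge0$ with $y+z=X$ and $\sum_{i\ge2}w_i=y/\kappa+z$.

Substitute $y_1=y$, $y_2=w_2-y/\kappa$, and $y_i=w_i$ for $i\ge3$. We obtain problem (8), except that the constraint $y_2\ge0$ is relaxed to

$$y_2+y_1/\kappa\ge0,\qquad\sum_{i\ge2}y_i\ge0.\tag{9}$$

The relaxed feasible set is compact. Among the minimizers, choose one with the largest $y_2$.

Suppose that $y_2<0$. By (9), we have $y_1>0$ and $y_i>0$ for some $i\ge3$. Write $k_2=\theta k_1+(1-\theta)k_i$, so that $0<\theta\le\kappa$. For small $\epsilon>0$, decrease $y_1$ by $\theta\epsilon$, decrease $y_i$ by $(1-\theta)\epsilon$, and increase $y_2$ by $\epsilon$.

This preserves all constraints and the value of $\sum k_jy_j$. By convexity of $b$, it does not increase $\sum b_jy_j$. This contradicts the choice of minimizer. Hence $y_2\ge0$, and the two minima agree. ■

Now assume (b), and let $L(X)=Xl_0(X)$. For $k>0$, define

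$$b(k)=\sup_{X>0}\big\{l_0(X)-k^{d+1}X^d\big\}=\sup_{z>0}\Big\{\frac kzL\Big(\frac zk\Big)-kz^d\Big\}\in[0,\infty].$$

The first expression shows that $b$ is nonincreasing. The second shows that $b$ is convex, since $k\mapsto kL(z/k)$ is convex whenever $L$ is.

The continuous concave function $l_0(v^{1/d})$ is the infimum of its affine majorants on $[0,\infty)$. These have nonnegative slopes because $l_0\ge0$. Increasing a slope slightly preserves the majorant property, so

$$l_0(X)=\inf_{k\in K}\{k^{d+1}X^d+b(k)\},\tag{10}$$

where $K$ is the set of positive rationals at which $b$ is finite.

Enumerate $K$. Let $K_n$ consist of its first $n$ elements, and let $L_n$ be the corresponding cost (8). For $X>0$ and a feasible $\mathbf y$, put $\bar k=\sum_ik_iy_i/X$. By convexity of $b$, the objective in (8) is at least $X(\bar k^{d+1}X^d+b(\bar k))$, which is at least $L(X)$. Putting all flow on one index gives an upper bound, so

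$$l_0(X)\le\frac{L_n(X)}X\le\min_{k\in K_n}\{k^{d+1}X^d+b(k)\}.$$

These inequalities extend to $X=0$ by continuity. By (10), the right side decreases to $l_0$. By Dini's theorem, the convergence is uniform on bounded intervals. ■

## VI. The Size of the POR Paradox

The *POR paradox* of [1] occurs when $C^{POR}>C^{WE}$, that is, when traffic engineering raises the cost of the whole network. The bridge gives stronger examples than the one in [1].

**Example 2** Let $\Pi$ consist of two parallel links with latencies $54x$ and $18$. Take the bridge with $p=3$, $q=4$, $f(u)=36u$ and $h=51/2$. Replace each of the three long connectors of weight one by a separately operated copy of $\Pi$, with link latencies rescaled as in (2). Then $m$ is either the effective or the selfish latency of $\Pi$, depending on how the copies are routed.

Under optimal routing, $m(1)=33/2$, and the split $(1,0)$ gives $c_1=c_2=105/2$. Under selfish routing, $m(1/3)=18$, and the split $(1/3,2/3)$ gives $c_1=c_2=48$. By Proposition 1(a), $C^{POR}/C^{WE}=35/32=1.09375$.

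We now show that this is within $10^{-4}$ of the worst affine case. Let $\beta_d=d(d+1)^{-(d+1)/d}$. Every polynomial $l$ of degree at most $d$ with nonnegative coefficients satisfies

$$x\,l(y)\le x\,l(x)+\beta_d\,y\,l(y)\qquad(x,y\ge0),\tag{11}$$

and the price of anarchy for this class is $1/(1-\beta_d)\sim d/\ln d$; see [15], [16]. For $\alpha>1$, define

$$U(\alpha)=\max_{0\le s\le1/\alpha}(1-\alpha s)\big((1-s)^{-d}-1\big),\qquad W(\alpha)=\beta_d\frac{(\alpha-1)^2}{4\alpha}.$$

The function $U$ is continuous, positive and nonincreasing, while $W$ increases strictly from $0$ to $\infty$. They therefore agree at a unique point $\alpha_d$. Set

$$\rho_d=1+U(\alpha_d)=1+W(\alpha_d).$$

**Theorem 3**

(a) Every instance of degree $d$, with any number of subnetworks that each have a single entry and exit, satisfies $C^{POR}\le\rho_d\,C^{WE}$.

(b) No smaller constant is valid, even for acyclic instances with one source-destination pair in which every subnetwork is a single link or two parallel links.

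(c) We have $\rho_1=(2+4\sqrt2)/7$, and $\rho_d\sim d/(4\ln d)$ as $d\to\infty$.

*Proof:* Write $\alpha=\alpha_d$ and $\rho=\rho_d$ in parts (a) and (b).

(a) We combine the variational inequalities of the two equilibria with suitable multipliers. Cheng and Jiang [17] use this device to compare approximate and exact equilibria. Here it requires the following relation between the two latencies of a subnetwork.

**Lemma 6** Consider a subnetwork of degree $d$. Let $x,y\ge0$, $\lambda=l_0(x)$ and $\mu=\tilde l_0(y)$. Then

$$(\lambda-\mu)\big(x-\alpha(x-y)\big)\le(\rho-1)\mu x.\tag{12}$$

*Proof of Lemma:* If $y\ge x$, then $\mu\ge l_0(y)\ge\lambda$, so the left side is nonpositive. Otherwise, let $s=1-y/x\in(0,1]$. We must show that $(\lambda-\mu)(1-\alpha s)\le(\rho-1)\mu$.

Suppose that $s\le1/\alpha$. Lemma 1(a) gives $\mu\ge l_0(y)\ge(1-s)^d\lambda$. Hence $(\lambda-\mu)(1-\alpha s)\le U(\alpha)\mu$.

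Suppose instead that $s>1/\alpha$. Let $(x_j)$ be the loads of an optimal flow of value $x$, and let $(y_j)$ be the loads of an equilibrium of value $y$. Every available path has latency at least $\mu$ at the equilibrium. By (11),

$$x\mu\le\sum_jx_jl_j(y_j)\le x\lambda+\beta_d\,y\mu.$$

Thus $\mu-\lambda\le\beta_d(1-s)\mu$, and

$$(\mu-\lambda)(\alpha s-1)\le\beta_d(1-s)(\alpha s-1)\mu\le W(\alpha)\mu.$$

The last step maximizes the quadratic in $s$, at $s=(1+\alpha)/(2\alpha)$. ■

Let $x_e$ and $y_e$ be the loads of the outer network under partially optimal and selfish routing, respectively. Put $\lambda_e=l_e(x_e)$ and $\mu_e=\tilde l_e(y_e)$. Rearranging (12) and summing over $e$ gives

$$C^{POR}\le\rho\,C^{WE}+\alpha\sum_e\lambda_e(x_e-y_e)+(\alpha-\rho)\sum_e\mu_e(y_e-x_e).$$

Each equilibrium uses only shortest paths for its own latencies, so both sums are nonpositive. Also $\alpha\ge\rho$, because $W(\alpha)\le\alpha-1$. This proves (a).

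(b) Let $0<s_1<s_2<1$, with $s_1/s_2$ rational. Set $\kappa=1-s_1/s_2$, and define

$$\mu_1=\frac1{s_1\big((1-s_1)^{-d}-1\big)},\quad\mu_2=\frac1{\beta_ds_2(1-s_2)},\quad\lambda_1=\mu_1+\frac1{s_1},\quad\lambda_2=\mu_2-\frac1{s_2}.$$

Let $f(u)=\lambda_1u^d$. Then $f(1)=\lambda_1$ and $f(1-s_1)=\mu_1$.

Let $\Pi$ consist of parallel links with latencies $\mu_2\,(x/(1-s_2))^d$ and $\mu_2$. Its selfish latency at load $1-s_2$ is $\mu_2$. At load $1$, optimal routing places $(1-s_2)(d+1)^{-1/d}$ on the first link. The effective latency at that load is therefore $\mu_2(1-\beta_d(1-s_2))=\lambda_2$.

Since $(1-\kappa)/s_1=1/s_2$, we may define the constant

$$h=(1-\kappa)\mu_1+\mu_2=(1-\kappa)\lambda_1+\lambda_2.$$

Build the $\kappa$-bridge from $f$, $h$ and copies of $\Pi$, as in Example 2, and route one unit of demand.

When the copies are routed optimally, the split $(1,0)$ gives $c_1=c_2=\lambda_1+\lambda_2$. When they are routed selfishly, the split $(1-s_2,s_2)$ has $y+\kappa z=1-s_1$ and gives $c_1=c_2=\mu_1+\mu_2$. By Proposition 1(a),

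$$\frac{C^{POR}}{C^{WE}}=1+\frac{1/s_1-1/s_2}{\mu_1+\mu_2}.\tag{13}$$

Now let $s_1\in(0,1/\alpha)$ attain $U(\alpha)$, and let $s_2=(1+\alpha)/(2\alpha)\in(1/\alpha,1)$. The equalities $U(\alpha)=W(\alpha)=\rho-1$ become

$$1/s_1-\alpha=(\rho-1)\mu_1,\qquad\alpha-1/s_2=(\rho-1)\mu_2.$$

Adding them shows that the right side of (13) equals $\rho$ at this pair. That expression is continuous, and pairs with rational ratio are dense. This proves (b).

(c) Let $d=1$, and put $t=\sqrt{1-1/\alpha}$. The objective defining $U$ equals

$$2\alpha-1-\alpha(1-s)-\frac{\alpha-1}{1-s},$$

which is largest at $s=1-t\le1/\alpha$. Thus $U=\alpha(1-t)^2$, while $W=\alpha t^4/16$. These agree when $t=2\sqrt2-2$. Since $\alpha=1/(1-t^2)$, we get $\rho_1=2/(1+t)=(2+4\sqrt2)/7$.

For large $d$, fix $c>0$ and consider $\alpha=cd/\ln d$. Since $\beta_d\to1$, we have $W(\alpha)\sim\alpha/4$. If $c>1$, then

$$U(\alpha)\le(1-1/\alpha)^{-d}=d^{1/c+o(1)}=o(\alpha).$$

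If $c<1$, choose $c'\in(c,1)$ and take $s=c'/\alpha$. This gives $U(\alpha)\ge(1-c')(d^{c'/c}-1)$, which eventually exceeds $W(\alpha)$. Hence $\alpha_d\sim d/\ln d$, and $\rho_d\sim\alpha_d/4$. ■

Numerically, $\rho_2\approx1.18$ and $\rho_4\approx1.33$. The bounds that follow from [1], by comparison with the social optimum, are about $1.63$ and $2.15$.

## VII. Concluding Remarks

We have described how a subnetwork with one entry and one exit can appear to its users. For affine latencies, the shape properties found in [1] and [3], together with one rationality condition, characterize the effective latencies. For polynomial latencies with nonnegative coefficients, one convexity condition and one concavity condition characterize their continuous limits. The bridge behind these results also yields the worst cases of the POR paradox.

Several questions remain open:

1) Our realizations nest one bridge inside another and can be very large. How many links are needed to realize, or to approximate, a given effective latency?

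2) For affine subnetworks, $l_0$ determines $\tilde l_0$. Which pairs $(l_0,\tilde l_0)$ arise from a single subnetwork of higher degree?

3) The lower bound in Theorem 3 uses a growing number of subnetworks. What is the worst ratio when only one provider optimizes its routing?

4) Which functions of the traffic matrix are total costs of subnetworks with several entries and exits?
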